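# Semirandom Matrix Completion without Dual Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhaskara, Ruwanpathirana and Wijewardena (2021) showed that nuclear norm minimization with entrywise constraints recovers an incoherent low-rank matrix from noisy observations, even if an adversary adds entries to a random sample. We give a short proof of their theorem, with weaker assumptions and a smaller error bound. The idea is to measure the error first in the entrywise $\ell_1$ norm. In this norm, a random sample captures a proportional share of every direction along which the nuclear norm does not increase. The proof uses no dual certificate, sample splitting or iteration. Beyond elementary facts, it needs only the matrix Bernstein inequality.

## 1 Introduction

Matrix completion asks us to recover a low-rank matrix $M^*$ from some of its entries. In the *semirandom* version, each entry is revealed independently with probability $p$, after which an adversary may reveal more. Bhaskara et al. (2021) bounded the error of a semidefinite program (SDP) for the noisy form of this problem, and applied the bound to principal component regression (PCR).

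Their proof takes an approximate dual certificate from the work of Chen et al. (2019), where it comes out of a long leave-one-out analysis of gradient descent. Certificates can also be built by the golfing scheme of Gross (2011). On either route, building the certificate is the main step. So we ask: *can the SDP be analyzed directly, with nothing to construct?*

### 1.1 Our results

**Result about matrix completion.** Let $M^*$ be an $n\times n$ matrix of rank $r$ and incoherence $\mu$, and let the noise have standard deviation $\sigma$.

**Theorem (informal).** If $np\gtrsim\mu^2r^2\log n$, then with high probability every solution $Z$ of the SDP satisfies
$$\|Z-M^*\|_F\lesssim \mu r n\sigma\sqrt{(\log n)/p}.$$

This implies Theorem 1 of Bhaskara et al. (2021). It removes their restriction on the noise level and their dependence on the condition number, and it lowers the powers of $\mu$, $r$ and $1/p$.

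The proof is as follows. Optimality confines the error to a cone in which the component orthogonal to the tangent space is controlled by the entrywise $\ell_1$ norm. One comparison inequality and Hölder's inequality show that the sample retains at least a $p/2$ fraction of the $\ell_1$ norm of every matrix in this cone. The error is small on the sample, so it is small in $\ell_1$. A standard final step converts this to the Frobenius norm.

**Result about PCR.** Section 4 derives the regression guarantee from this bound by a short calculation.

### 1.2 Related work

The simplest earlier route that we know combines the golfing scheme (Gross, 2011; Recht, 2011) with the stability argument of Candès and Plan (2010). See Fuchs et al. (2021) and Bandeira et al. (2026) for accounts of golfing. On that route one must:

- split the sample into logarithmically many independent batches, and apply concentration estimates to each;
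- define a certificate recursively, tracking its residual in two norms;
- bound the certificate's spectral norm off the tangent space and, to reach the error considered here, its Frobenius norm;
- absorb the last residual in the optimality argument.

We use the same concentration estimates (Lemma 1), without batches, and the same final step as Candès and Plan. The rest is replaced by Lemma 2 and Claim 2, which take a few lines each. Certificates still give better sample sizes for large $\mu r$. In particular, Hariri (2026) and Yan et al. (2026) use them to obtain exact recovery when $np\gtrsim\mu r\log n$.

Our main tool comes from $\ell_1$ subspace embeddings. The pattern of symmetrizing, removing absolute values by contraction, and bounding a projected random vector in $\ell_\infty$ is taken from Talagrand (1990) and Cohen and Peng (2015, Section 8). Lemma 2 is a Bernoulli form of classical symmetrization and contraction (Ledoux and Talagrand, 1991). Our contribution is the observation that this argument extends from the tangent space to the whole descent cone of the nuclear norm. To our knowledge, this observation is new.

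Descent cones are a standard tool for Gaussian measurements (Chandrasekaran et al., 2012). For entry sampling, Krahmer and Stöger (2021) showed that the sampling operator is badly conditioned on the cone in the Frobenius norm, so the choice of norm matters. Contraction arguments also appear in approximate matrix completion (Foygel and Srebro, 2011; Negahban and Wainwright, 2012), with error bounds that do not vanish with the noise. Other algorithms for the semirandom model are given by Cheng and Ge (2018) and Kelner et al. (2024).

## 2 Notation and preliminaries

We take $n\ge2$ and use natural logarithms. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Entries are indexed by $a=(i,j)\in[n]^2$, and $B_a=e_ie_j^T$. The following two norms are *entrywise*:
$$\|H\|_1=\sum_a|H_a|,\qquad \|H\|_\infty=\max_a|H_a|.$$

Let $M^*=U\Sigma V^T$ be a compact SVD of rank $r\ge1$, with least nonzero singular value $\sigma_{\min}$ and condition number $\kappa$. We assume $\mu$-incoherence: every row of $U$ and of $V$ has squared norm at most
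$$\nu:=\mu r/n.$$
This forces $\mu\ge1$.

Bhaskara et al. display this condition for $U$ only, but the results they import assume it for both factors, and both are needed. For instance, if $M^*=\mathbf 1e_1^T$, then zeroing an unobserved entry of the first column lowers the nuclear norm.

The orthogonal projections onto the tangent space $T$ and its complement are
$$\mathcal P_{T^\perp}H=(I-UU^T)H(I-VV^T),\qquad \mathcal P_TH=H-\mathcal P_{T^\perp}H.$$
Incoherence enters only through the bounds
$$\|UV^T\|_\infty\le\nu,\qquad \|\mathcal P_TB_a\|_F^2=1-(1-\|U_i\|^2)(1-\|V_j\|^2)\le2\nu. \tag{1}$$

**Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.6). Let $Y_k$ be finitely many independent, mean-zero $d_1\times d_2$ matrices with $\|Y_k\|\le R$. Suppose that $\|\sum_k\mathbb EY_kY_k^T\|$ and $\|\sum_k\mathbb EY_k^TY_k\|$ are at most $v$. Then for $t>0$,
$$\Pr\Big[\Big\|\sum_kY_k\Big\|\ge t\Big]\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$

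### 2.1 The observation model

Let $M=M^*+E$, where $E$ has independent $\mathcal N(0,\sigma^2)$ entries. Let $\omega_a$ be independent Bernoulli($p$) variables, and let $\Omega=\{a:\omega_a=1\}$. The map $\mathcal P_\Omega$ zeroes the entries outside $\Omega$.

An adversary who knows $M^*$, $M$ and $\Omega$ chooses any $\widetilde\Omega\supseteq\Omega$, and we observe $M$ on $\widetilde\Omega$. By the usual coupling, this includes independent observation with unequal probabilities $p_a\ge p$.

### 2.2 The regression model

In PCR we also observe $y=M^*\beta^*+\phi+\epsilon$. Here $\phi$ is a fixed model mismatch, and $\epsilon\sim\mathcal N(0,\gamma^2I)$ is independent of $(E,\Omega,\widetilde\Omega)$. The error of an estimate $\widehat\beta$ is
$$\mathrm{MSE}(\widehat\beta)=\tfrac1n\|M^*\widehat\beta-M^*\beta^*\|_2^2.$$

## 3 Robust semirandom matrix completion

The program of Bhaskara et al. (2021) is
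$$\min\|Z\|_*\quad\text{subject to}\quad|Z_a-M_a|\le\delta\ \text{ for all }a\in\widetilde\Omega, \tag{2}$$
with $\delta=4\sigma\sqrt{\log n}$.

**Parameter assumptions.** Throughout, we assume only that
$$np\ge6000\,\mu^2r^2\log n. \tag{3}$$
In particular, $n\ge np\ge16$. We have not optimized the constants.

**Theorem 1** (Error bound for the SDP). *Assume (3). With probability at least $1-4n^{-6}$, for every $\widetilde\Omega\supseteq\Omega$, every optimal solution $Z$ of (2) satisfies*
$$\|Z-M^*\|_F\le56\,\frac{\mu r\,n\sqrt{\log n}}{\sqrt p}\cdot\sigma.$$

The original theorem assumes, for a large constant $C$ and a small constant $c$, that
$$np\ge C\kappa^4\mu^2r^2\log^3n,\qquad \sigma\le c\,\sigma_{\min}n^{-3/2}\log n. \tag{4}$$
It bounds the error by $O(\kappa^3r^3\mu^2n\sigma\sqrt{\log n}/p)$. Since (4) implies (3), and $\kappa,\mu,r,1/p\ge1$, Theorem 1 contains that result.

We need two lemmas. The first collects standard estimates (Candès and Recht, 2009; Gross, 2011; Recht, 2011), which we obtain from a single computation.

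**Lemma 1** (Concentration). *Let $X\in\mathbb R^{n\times n}$ have independent entries with $\mathbb EX_a=0$, $|X_a|\le1$ and $\mathbb EX_a^2\le2p$. With probability at least $1-4n^{-7}$, each of the following is at most $p/8$:*
$$\text{(i) }\|\mathcal P_TX\|_\infty,\qquad\text{(ii) }\nu\|X\|,\qquad\text{(iii) }\frac1{n^2}\Big|\sum_aX_a\Big|,\qquad\text{(iv) }\max_{H\in T,\ \|H\|_F=1}\Big|\sum_aX_aH_a^2\Big|.$$

*Proof.* Put $L=2\mu^2r^2/n=2n\nu^2$, and note that $L\ge2\nu\ge 2/n$. Let $A_a$ be fixed matrices of a common size, with at most $n^2$ rows and columns. Suppose that $\|A_a\|$, $\|\sum_aA_aA_a^T\|$ and $\|\sum_aA_a^TA_a\|$ are all at most $L$. Bernstein's inequality with $R=L$ and $v=2pL$, followed by (3), gives
$$\Pr\Big[\Big\|\sum_aX_aA_a\Big\|\ge\frac p8\Big]\le2n^2e^{-p/(262L)}\le2n^{-9}.$$
By (1), the following choices qualify.

(i) For entry $b$ of $\mathcal P_TX$, take the scalars $A_a=\langle\mathcal P_TB_a,\mathcal P_TB_b\rangle$. Then $|A_a|\le2\nu$ and $\sum_aA_a^2=\|\mathcal P_TB_b\|_F^2\le2\nu$.

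(ii) Take $A_a=\nu B_a$. Then $\|A_a\|=\nu$, and both sums equal $n\nu^2I$.

(iii) Take the scalars $A_a=n^{-2}$, whose squares sum to $n^{-2}$.

(iv) Take $A_a=t_at_a^T$, where $t_a$ is $\mathcal P_TB_a$ viewed as a vector in $\mathbb R^{n^2}$. Then $\|A_a\|\le2\nu$ and $\sum_aA_a^2\preceq2\nu\sum_aA_a=2\nu\mathcal P_T$. For $H\in T$, the quadratic form of $A_a$ at $H$ is $H_a^2$.

A union bound over these $n^2+3\le2n^2$ events finishes the proof. □

The second lemma removes the absolute values from an $\ell_1$ sampling error.

**Lemma 2** (Comparison). *Let $K\subset\mathbb R^{n\times n}$ be nonempty and compact, let $\Phi:\mathbb R\to\mathbb R$ be convex and nondecreasing, and let $\omega'$ be an independent copy of $\omega$. Then*
$$\mathbb E\,\Phi\Big(\max_{H\in K}\sum_a(p-\omega_a)|H_a|\Big)\le\mathbb E\,\Phi\Big(\max_{H\in K}\sum_a(\omega'_a-\omega_a)H_a\Big).$$

*Proof.* We replace $(p-\omega_a)|H_a|$ by $(\omega_a'-\omega_a)H_a$ one index at a time, and show that the expectation never decreases. Condition on all variables except $\omega_a$ and $\omega'_a$. The other terms then sum to a fixed continuous function $f(H)$.

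Let $H^\circ$ maximize $f(H)+p|H_a|$ over $K$, and choose $s\in\{\pm1\}$ with $sH^\circ_a=|H^\circ_a|$. The sign $s$ does not depend on $\omega_a$ or $\omega_a'$. We have
$$\max_{H\in K}\big[f(H)+(p-\omega_a)|H_a|\big]\le\max_{H\in K}\big[f(H)+s(p-\omega_a)H_a\big].$$
For $\omega_a=0$, this follows by taking $H=H^\circ$ on the right. For $\omega_a=1$, it follows from $p-1\le0$ and $|H_a|\ge sH_a$.

The function $g(t)=\Phi(\max_{H\in K}[f(H)+tH_a])$ is convex. Jensen's inequality in $\omega'_a$ and the symmetry of $\omega'_a-\omega_a$ now give
$$\mathbb E\,g\big(s(p-\omega_a)\big)\le\mathbb E\,g\big(s(\omega'_a-\omega_a)\big)=\mathbb E\,g(\omega'_a-\omega_a).\qquad\square$$

### 3.1 Proof of Theorem 1

We work with the deterministic cone
$$\mathcal C=\{H:\ \|\mathcal P_{T^\perp}H\|_*\le\nu\|H\|_1\}.$$
The usual subgradient argument shows that it contains every descent direction.

**Claim 1.** If $\|M^*+H\|_*\le\|M^*\|_*$, then $H\in\mathcal C$.

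*Proof of Claim 1.* Take a compact SVD $\mathcal P_{T^\perp}H=U'\Sigma'V'^T$ and set $W=U'V'^T$, with $W=0$ if $\mathcal P_{T^\perp}H=0$. Since $U^TU'=0$ and $V^TV'=0$, we have $\|UV^T+W\|=1$. Thus
$$\|M^*\|_*\ge\|M^*+H\|_*\ge\langle UV^T+W,M^*+H\rangle=\|M^*\|_*+\langle UV^T,H\rangle+\|\mathcal P_{T^\perp}H\|_*.$$
By (1), $|\langle UV^T,H\rangle|\le\nu\|H\|_1$, which proves the claim. □

The next claim is the key step, and takes the place of a dual certificate.

**Claim 2.** With probability at least $1-n^{-6}$,
$$\|\mathcal P_\Omega H\|_1\ge\frac p2\|H\|_1\quad\text{for all }H\in\mathcal C. \tag{5}$$

*Proof of Claim 2.* The set $K=\{H\in\mathcal C:\|H\|_1=1\}$ is compact, and it contains a multiple of $M^*$. Put $X=\omega'-\omega$ and
$$S=\max_{H\in K}\sum_a(p-\omega_a)|H_a|,\qquad S'=\max_{H\in K}\langle X,H\rangle.$$
By homogeneity, (5) says that $S\le p/2$. For $H\in K$, Hölder's inequality gives
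$$\langle X,H\rangle=\langle\mathcal P_TX,H\rangle+\langle X,\mathcal P_{T^\perp}H\rangle\le\|\mathcal P_TX\|_\infty+\nu\|X\|.$$
So parts (i) and (ii) of Lemma 1 show that $\Pr[S'>p/4]\le4n^{-7}$. Also, $S'\le\|X\|_\infty\le1$ always. Lemma 2 with $\Phi(t)=\max\{t-p/4,0\}$ therefore yields
$$\frac p4\Pr[S>p/2]\le\mathbb E\Phi(S)\le\mathbb E\Phi(S')\le4n^{-7}.$$
The claim follows because $np\ge16$. □

We can now bound the error. Parts (iii) and (iv) of Lemma 1, applied to $X_a=\omega_a-p$, show that with probability at least $1-4n^{-7}\ge1-n^{-6}$,
$$|\Omega|\le\tfrac98pn^2,\qquad\|\mathcal P_\Omega H\|_F^2\ge\tfrac78p\|H\|_F^2\quad\text{for all }H\in T. \tag{6}$$
The Gaussian tail bound gives $\|E\|_\infty\le\delta$, except with probability at most $2n^2e^{-8\log n}=2n^{-6}$. So this bound, (5) and (6) hold together with probability at least $1-4n^{-6}$. None of these events involves $\widetilde\Omega$. Assume that they hold.

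Let $Z$ solve (2) for any $\widetilde\Omega\supseteq\Omega$, and put $\Delta=Z-M^*$. Since $M^*$ is feasible, Claim 1 gives $\Delta\in\mathcal C$. Since $Z$ is also feasible, $|\Delta_a|\le2\delta$ on $\Omega$. By (5) and (6),
$$\|\Delta\|_1\le\frac2p\cdot2\delta|\Omega|\le5n^2\delta. \tag{7}$$
The definition of $\mathcal C$ then gives
$$\|\mathcal P_{T^\perp}\Delta\|_F\le\|\mathcal P_{T^\perp}\Delta\|_*\le\nu\|\Delta\|_1\le5\mu rn\delta.$$
For the tangent component, (6) and the triangle inequality give
$$\sqrt{7p/8}\,\|\mathcal P_T\Delta\|_F\le\|\mathcal P_\Omega\mathcal P_T\Delta\|_F\le\|\mathcal P_\Omega\Delta\|_F+\|\mathcal P_{T^\perp}\Delta\|_F\le2n\delta+5\mu rn\delta.$$
Hence $\|\mathcal P_T\Delta\|_F\le9\mu rn\delta/\sqrt p$. Adding the two components, we obtain $\|\Delta\|_F\le14\mu rn\delta/\sqrt p$, which is the stated bound. □

**Remark.** The noise was used only through $\|E\|_\infty\le\delta$, so the proof also covers bounded adversarial noise. Inequality (7) gives a further guarantee: the mean absolute error per entry is at most $5\delta$, with no factor of $\mu$, $r$ or $1/p$.

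## 4 Principal component regression

The algorithm of Bhaskara et al. (2021), following Agarwal et al. (2019), regresses on a completed matrix. It solves (2), takes a best rank-$r$ approximation $A$ of $Z$, and runs least squares on $(A,y)$. We use the minimum-norm solution $\widehat\beta=A^+y$. Let
$$\eta=112\,\mu rn\sigma\sqrt{(\log n)/p}.$$

**Theorem 2.** *Assume (3) and $\eta\le\sigma_{\min}/3$. On the event of Theorem 1,*
$$\mathbb E_\epsilon\,\mathrm{MSE}(\widehat\beta)\le\frac{3\gamma^2r+5\|\phi\|_2^2+13\eta^2\|\beta^*\|_2^2}{n}.$$

The original assumptions (4) give $\eta\le112\,c\,\sigma_{\min}/\sqrt C$, so they imply ours. We make the average over $\epsilon$ explicit. It is needed for a bound of this form, since even when $A=M^*$ and $\phi=0$, the quantity $n\,\mathrm{MSE}/\gamma^2$ is a $\chi^2_r$ variable.

### 4.1 Proof of Theorem 2

Put $D=A-M^*$. Since $M^*$ has rank $r$,
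$$\|D\|\le\|A-Z\|_F+\|Z-M^*\|_F\le2\|Z-M^*\|_F\le\eta.$$
The $r$th singular value of $A$ is therefore at least $2\sigma_{\min}/3$, and $\|DA^+\|\le1/2$. So the matrix $G=M^*A^+=AA^+-DA^+$ has rank at most $r$ and norm at most $3/2$. Using $A(I-A^+A)=0$, we get
$$M^*\widehat\beta-M^*\beta^*=\big(D(I-A^+A)-GD\big)\beta^*+G\phi+G\epsilon.$$
The first two terms have norms at most $\frac52\eta\|\beta^*\|_2$ and $\frac32\|\phi\|_2$. The last has mean zero and expected squared norm $\gamma^2\|G\|_F^2\le\frac94\gamma^2r$. Hence
$$n\,\mathbb E_\epsilon\,\mathrm{MSE}(\widehat\beta)\le\tfrac{25}2\eta^2\|\beta^*\|_2^2+\tfrac92\|\phi\|_2^2+\tfrac94\gamma^2r.\qquad\square$$

## 5 Conclusion

The recovery guarantee for noisy semirandom matrix completion follows from an $\ell_1$ sampling inequality on a fixed cone. Setting $\sigma=0$ also gives a certificate-free proof of exact matrix completion under (3). We do not know whether an equally short argument can reach a sample size linear in $\mu r$. The gap of order $\sqrt n$ between this error bound and the optimal one for purely random observations, noted by Bhaskara et al., is not closed here.
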